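# Centrality-Aware Link Recommendations with Bounded Probabilities: A Stronger Greedy Guarantee and a Nearly Linear-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommended link helps a user only if it is accepted. The centrality-aware link recommendation problem asks for $k$ candidate links, each accepted independently with its own probability, that maximize the expected decrease in a user's total distance to the rest of an unweighted network. Parotsidis, Pitoura and Tsaparas proved that the greedy algorithm has ratio $1-1/\mathrm e$. We strengthen this theorem in two ways, in terms of an upper bound $p$ on the probabilities.

First, for every $p<1$, the unmodified greedy algorithm has a ratio $\gamma(p)>1-1/\mathrm e$ that is independent of $k$ and of the graph. Second, for every $p\le1$, a new randomized algorithm achieves expected ratio $(1-\varepsilon)(1-(1-p/k)^k)/p$ in time $\tilde O(m/\varepsilon^5)$ on a graph with $m$ edges, for any budget and any number of candidates. As $k$ grows and $\varepsilon$ vanishes, this ratio tends to $(1-\mathrm e^{-p})/p$, which is NP-hard to exceed by a constant.

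**Keywords:** Link Recommendations, Node Centrality, Probabilistic Networks, Approximation Algorithms

## 1. INTRODUCTION

A social network can choose its link recommendations so that they bring a user closer to everyone else. Parotsidis, Pitoura and Tsaparas [19] formalized this goal as the *Centrality-Aware Link Recommendation* (CALR) problem, in which $k$ links are selected from a set $C$ of candidates with known acceptance probabilities. Their main theorem states that the Greedy algorithm achieves a $1-1/\mathrm e$ fraction of the optimal expected reduction in distances. Their implementation performs $O(k^2|C|)$ graph traversals.

That theorem uses only monotonicity and submodularity, so it treats uncertain links and certain links alike. However, the acceptance rates reported in [19] are all below 22%. We ask what can be guaranteed when every probability is at most $p$, and how quickly. The probabilities may differ from each other and may be arbitrarily small. Define
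$$\alpha_k(p)=\frac{1-(1-p/k)^k}{p},\qquad \alpha(p)=\frac{1-\mathrm e^{-p}}{p}<\alpha_k(p).$$
Our contributions are the following.

- We prove that Greedy has an explicit ratio $\gamma(p)$, which exceeds $1-1/\mathrm e$ whenever $p<1$ (Theorem 4.5). We also show that its worst-case ratio is below $0.93$ for all small $p$.
- We give a randomized algorithm with expected ratio $(1-\varepsilon)\alpha_k(p)$ and running time $\tilde O(m/\varepsilon^5)$ on unweighted graphs, directed or undirected (Theorem 5.6). For fixed $\varepsilon$, it performs only polylogarithmically many graph traversals. This speedup also applies when $p=1$.
- We transfer a known hardness result to CALR. For fixed $p$ and unrestricted $k$, no constant above $\alpha(p)$ is achievable in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 4.2).

**Table 1: Guarantees, evaluated numerically and rounded down.**

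| | $p=1$ | $p=0.5$ | $p=0.2$ | $p\to0$ |
|---|---|---|---|---|
| Greedy, as analyzed in [19] | 0.63 | 0.63 | 0.63 | 0.63 |
| Greedy, $\gamma(p)$ | 0.63 | 0.70 | 0.73 | 0.74 |
| New algorithm, any $k$ (up to $\varepsilon$) | 0.63 | 0.78 | 0.90 | 1 |
| New algorithm, $k=5$ (up to $\varepsilon$) | 0.67 | 0.81 | 0.92 | 1 |

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 treats hardness and the Greedy algorithm. Section 5 develops the new algorithm, and Section 6 concludes.

## 2. RELATED WORK

Adding deterministic edges to shorten distances was studied by Meyerson and Tagiku [17] and by Crescenzi et al. [9]. The guarantee in [19] rests on the theorem of Nemhauser et al. [18]. Conforti and Cornuéjols [8] sharpen that theorem for functions of bounded curvature. For any fixed $p$, however, the curvature of CALR can approach one when many candidates shorten the same distances, and their bound then returns to $1-1/\mathrm e$.

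When all probabilities are equal, CALR is a concave coverage problem. For that coverage problem, the ratio $\alpha(p)$ and its optimality are due to Dudycz et al. [11] and Barman, Fawzi and Fermé [3], who use linear programming. The same ratio for unequal probabilities follows readily, in polynomial time, from the Poisson relaxation of Dughmi et al. [12] and pipage rounding [1]. Our relaxation is a binomial version of the one in [12]. What Theorem 5.6 adds is the running time and the larger ratio for each finite $k$.

Fahrbach et al. [13] recently reduced the time for concave coverage to $\tilde O(I|C|/\varepsilon)$, where $I$ is the number of set-element incidences. In CALR, $I$ can be $\Theta(n^2)$ even on an $n$-node tree: take as candidates the leaves of a star whose center is at distance three from the user. An algorithm that is nearly linear in the graph therefore cannot even list the set system. Cohen [7] avoids such a listing for distance-based influence functions by using sketches, but her method simulates Greedy and obtains its classical ratio.

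Several of our tools are borrowed. The outer loop resembles the Frank–Wolfe method [16] and, like non-oblivious local search [15], optimizes an auxiliary objective. The inner loop uses decreasing thresholds [2] and simultaneous increments [5, 21]. The estimator builds on Cohen's size estimation with exponential variables [6]. We round by pivotal sampling [10, 20]. The inequality we need for it can also be derived from its strong Rayleigh property [4]; we give a direct proof.

## 3. PROBLEM FORMULATION

Let $G=(V,E)$ be an unweighted graph, directed or undirected, with $n$ nodes and $m$ edges. Every node is reachable from the user $u$. The set $C$ consists of candidate edges $e=(u,w)\notin E$ with $w\ne u$. If recommended, $e$ is accepted independently with probability $p_e\le p$, where $0<p\le1$.

For $S\subseteq C$, let $F$ be the random set of accepted edges of $S$. The expected reduction is
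$$R(S)=\sum_{v\in V}\big(d_G(u,v)-\mathbb E[d_{G\cup F}(u,v)]\big).$$

**PROBLEM 1 (CALR [19]).** *Given $G$, $u$, $C$, the probabilities, and $1\le k\le|C|$, find $S\subseteq C$ of size $k$ that maximizes $R(S)$.*

We write $O$ for an optimal solution and $a^+=\max\{a,0\}$. The notation $\tilde O$ hides factors polylogarithmic in $n$ and in the reciprocals of the error parameters. Real arithmetic, logarithms and uniform random draws have unit cost.

## 4. COMPLEXITY ANALYSIS

### 4.1 The expected reduction as a coverage function

A *target* is a pair $j=(v,r)$ with $v\ne u$ and integer $1\le r<d_G(u,v)$. There are fewer than $n^2$ targets. Let
$$M_j=\{(u,w)\in C: 1+d_G(w,v)\le r\}.$$
A shortest path from $u$ can use a candidate edge only as its first edge. This gives the following form of Equations (2) and (3) of [19].

**PROPERTY 4.1.** *For $F\subseteq C$ and a target $j=(v,r)$, we have $d_{G\cup F}(u,v)\le r$ if and only if $F\cap M_j\neq\emptyset$. Hence*
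$$R(S)=\sum_jR_j(S),\qquad R_j(S)=1-\prod_{e\in S\cap M_j}(1-p_e).$$

### 4.2 Hardness

Conversely, any set system can be embedded in an undirected instance. Join $u$ to a node $u'$, and join $u'$ to one node $w_i$ for each set. Create $L$ copies of each element, and join $w_i$ to all copies of the elements of its set. The candidates are the edges $(u,w_i)$, each with probability $p$.

An accepted edge moves $w_i$ from distance 2 to distance 1, and moves its elements from distance 3 to distance 2. If $c_a(S)$ counts the chosen sets that contain element $a$, then
$$R(S)=p|S|+L\operatorname{cov}(S),\qquad \operatorname{cov}(S)=\sum_a\big(1-(1-p)^{c_a(S)}\big).\tag{1}$$

**Proposition 4.2.** *For fixed rational $p\in(0,1]$ and fixed $\varepsilon>0$, it is NP-hard to approximate CALR within $\alpha(p)+\varepsilon$.*

*Proof.* It is NP-hard to approximate the maximum of $\operatorname{cov}$ over $k$ sets within any constant above $\alpha(p)$. For $p<1$ this is [3, Theorem 4 and Proposition B.2], and for $p=1$ it is [14]. The maximum is at least $p$. By (1) with $L\ge2k/\varepsilon$, a ratio of $\alpha(p)+\varepsilon$ for $R$ gives a ratio of $\alpha(p)+\varepsilon/2$ for $\operatorname{cov}$. □

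Since $R$ can be evaluated in polynomial time, a randomized algorithm can be repeated and its best output kept. The bound therefore applies to expected ratios too, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.3 The approximation ratio of Greedy

For $z\in[0,1]$, define
$$h_p(z)=\sup_{c\in\{0,1,2,\dots\}}\{1-(1-p)^c-cpz\}.$$
Every $A\subseteq C$ satisfies
$$1-\prod_{e\in A}(1-p_e)-z\sum_{e\in A}p_e\le h_p(z),\tag{2}$$
because the left side is affine in each $p_e$, and so is maximized with all $p_e\in\{0,p\}$.

The function $h_p$ is nonincreasing. Taking $c=1$, and using $1-(1-p)^c\le\min\{1,cp\}$, gives
$$p(1-z)\le h_p(z)\le1-z.$$
If $p<1$ and $0<z<1$, the upper bound is strict, since the supremum is attained and $1-(1-p)^c<1$.

We set $\gamma(p)=1/\rho$, where $\rho>1$ solves
$$\int_0^1\frac{dz}{\rho-h_p(z)}=1.\tag{3}$$
The integral is continuous and strictly decreasing in $\rho$, and it exceeds 1 for $\rho$ near 1. At $\rho=\mathrm e/(\mathrm e-1)$ it is at most $\ln(\rho/(\rho-1))=1$, strictly so if $p<1$. Thus $\rho$ is well defined, and $\gamma(p)>1-1/\mathrm e$ for $p<1$.

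Let Greedy select $e_1,\dots,e_k$, each with the largest marginal gain at its step. Put $S_i=\{e_1,\dots,e_i\}$, $g_i=R(S_i)-R(S_{i-1})$ and $n_i=|O\setminus S_i|$. We charge $R(O)$ to the gains $g_i$. Steps that select an edge of $O$ are charged differently from the others. Given $0=z_0\le z_1\le\dots\le z_k=1$, define
$$c_i=\begin{cases}h_p(z_i)&\text{if }e_i\notin O,\\ 1-z_i&\text{if }e_i\in O.\end{cases}$$

**Lemma 4.3 (Charging).** *For every such sequence,*
$$R(O)\le\sum_{i=1}^k\big(n_{i-1}(z_i-z_{i-1})+c_i\big)g_i.$$

*Proof.* Write $R_j(e\mid S)=R_j(S\cup\{e\})-R_j(S)$. By the greedy rule, $\sum_jR_j(e\mid S_{i-1})\le g_i$ for $e\notin S_{i-1}$. It therefore suffices to prove, for each target $j$, that
$$R_j(O)\le\sum_{i=1}^k\Big[(z_i-z_{i-1})\sum_{e\in O\setminus S_{i-1}}R_j(e\mid S_{i-1})+c_iR_j(e_i\mid S_{i-1})\Big].\tag{4}$$
Keep the sequence $e_1,\dots,e_k$ fixed and condition on the acceptance outcomes of all edges outside $O$. This replaces their probabilities by 0 or 1. We prove (4) for each outcome, and averaging then gives (4) itself.

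Let $\ell$ be the first index for which $e_\ell\in M_j\setminus O$ is accepted. If there is none, put $\ell=k+1$ and $z_\ell=1$. Split $O\cap M_j$ into $O'=O\cap M_j\cap S_{\ell-1}$ and the remainder $O''$. Let $\pi=\prod_{e\in O'}(1-p_e)$. All terms on the right of (4) are nonnegative, and we collect three disjoint groups of them.

- Let $e_t\in O'$. Its marginal gain at each step $i\le t$ is at least $R_j(e_t\mid S_{t-1})$, and its terms have total weight $z_t+c_t=1$. Only edges of $O'$ gain on $j$ before step $\ell$, so together they contribute at least $1-\pi$.
- Let $e\in O''$. Its marginal gain is at least $\pi p_e$ at every step $i\le\min\{\ell,k\}$, so it contributes at least $z_\ell\pi p_e$.
- If $\ell\le k$, the term $c_\ell R_j(e_\ell\mid S_{\ell-1})$ equals $\pi h_p(z_\ell)$. If $\ell=k+1$, then $\pi h_p(z_\ell)=0$.

By (2), the total is at least
$$1-\pi+\pi\Big(h_p(z_\ell)+z_\ell\sum_{e\in O''}p_e\Big)\ge1-\pi\prod_{e\in O''}(1-p_e)=R_j(O).\qquad\square$$

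**Lemma 4.4 (Balancing).** *The $z_i$ can be chosen so that $n_{i-1}(z_i-z_{i-1})+c_i\le\rho$ for every $i$.*

*Proof.* Let $T(z)=\int_z^1dw/(\rho-h_p(w))$. By (3), $T$ decreases continuously and strictly from $T(0)=1$ to $T(1)=0$. Since $n_i\ge k-i$, we may define $z_i$ by $T(z_i)=(k-i)/n_i$ for $i<k$, and set $z_k=1$. Then $z_0=0$. The fractions $(k-i)/n_i$ are nonincreasing, because they are at most 1 and $n_i\ge n_{i-1}-1$. Hence the $z_i$ are nondecreasing. For every $i$,
$$n_{i-1}T(z_{i-1})-n_iT(z_i)=1.$$

If $e_i\notin O$, then $n_i=n_{i-1}$. As $h_p$ is nonincreasing,
$$1=n_{i-1}\big(T(z_{i-1})-T(z_i)\big)\ge\frac{n_{i-1}(z_i-z_{i-1})}{\rho-h_p(z_i)}.$$
If $e_i\in O$, then $n_i=n_{i-1}-1$. As $h_p\ge0$,
$$1=n_{i-1}\big(T(z_{i-1})-T(z_i)\big)+T(z_i)\ge\frac{n_{i-1}(z_i-z_{i-1})+1-z_i}{\rho}.$$
Both inequalities rearrange to the claim. □

Together the lemmas give $R(O)\le\rho\sum_ig_i=\rho R(S_k)$, which is our first main result.

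**Theorem 4.5.** *If all probabilities are at most $p$, then Greedy has approximation ratio at least $\gamma(p)$ for CALR. For $p<1$, this is strictly larger than $1-1/\mathrm e$.*

To evaluate $\gamma(p)$, note that the supremum defining $h_p(z)$ is attained at $c$ when $(1-p)^c\le z\le(1-p)^{c-1}$. With $a_c=(1-p)^c(1+cp)$, Equation (3) becomes
$$\sum_{c\ge1}\frac1{cp}\ln\frac{\rho-1+a_{c-1}}{\rho-1+a_c}=1.$$
As $p\to0$, $h_p(z)$ tends uniformly to $1-z+z\ln z$, and numerically $\gamma(p)\to0.74\ldots$. No analysis of Greedy can raise this limit to 1.

**Proposition 4.6.** *For all sufficiently small $p$, there is an instance with all probabilities equal to $p$ on which Greedy has ratio below $0.93$.*

*Proof.* Let $X_1,X_2$ be disjoint four-element sets and let $k=2\lceil4/p\rceil$. For $i=1,2$, take $k/2$ sets, each consisting of $X_i$ and one private element. Add $k$ copies of $X_1\cup X_2$, and use the embedding (1).

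After $t$ copies have been chosen, another copy increases $\operatorname{cov}$ by $8p(1-p)^t$, while any other set increases it by $4p(1-p)^t+p$. Greedy thus starts with at least $t_0=\ln4/(-\ln(1-p))$ copies. Its coverage is at most $8+p(k-t_0)$, which tends to $16-\ln4$. The other $k$ sets have coverage tending to $16-8\mathrm e^{-4}$. The quotient is below $0.922$, and the term $pk$ in (1) is negligible for large $L$. □

## 5. ALGORITHMS

The new algorithm maintains a fractional solution. It repeatedly shrinks this solution and greedily refills the freed budget, and it rounds once at the end. In this section we take $p=\max_ep_e>0$. This loses nothing, since $\alpha_k$ is nonincreasing.

### 5.1 Relaxation and rounding

Write $|x|=\sum_ex_e$ and $P=\{x\in[0,1]^C:|x|\le k\}$. For $t\in[0,k]$, let
$$\varphi(t)=1-(1-t/k)^k,\qquad\psi(t)=\varphi(t)-t\varphi'(t).$$
For $x\in P$, define
$$t_j(x)=\sum_{e\in M_j}p_ex_e,\qquad H(x)=\sum_j\varphi(t_j(x)),\qquad\Psi(x)=\sum_j\psi(t_j(x)).$$

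If $Z\sim\mathrm{Bin}(k,t/k)$, then $\varphi(t)=\Pr[Z\ge1]$ and $\psi(t)=\Pr[Z\ge2]$. In particular, $0\le\Psi\le H$. The function $\varphi$ is increasing and concave, and $\varphi'$ is convex with values in $[0,1]$. Moreover,
$$\varphi(t)\ge1-\mathrm e^{-t}\ge\tfrac12\min\{t,1\},\qquad(t+1)|\varphi''(t)|\le2.\tag{5}$$
The last bound holds because $|\varphi''|\le1$ and $t|\varphi''(t)|=\Pr[\mathrm{Bin}(k-1,t/k)=1]$.

Let $B\subseteq C$ maximize $H(\mathbf 1_B)$ among sets of size $k$, and put $H^*=H(\mathbf 1_B)$. The most probable candidate $(u,w)$ belongs to $M_{(w,1)}$, so $H^*\ge\varphi(p)\ge p/2$.

**Lemma 5.1 (Relaxation).** $H^*\ge\alpha_k(p)R(O)$.

*Proof.* Fix $j$, and let $p_1,\dots,p_s$ be the probabilities of the edges in $O\cap M_j$. Concavity gives $\alpha_k(p)p_i\le\varphi(p_i)\le p_i$. Since $0\le1-\sum_ip_i/k\le\prod_i(1-p_i/k)$,
$$\varphi\Big(\sum_ip_i\Big)\ge1-\prod_i(1-\varphi(p_i))=\sum_i\varphi(p_i)\prod_{l<i}(1-\varphi(p_l))\ge\alpha_k(p)\sum_ip_i\prod_{l<i}(1-p_l).$$
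The last sum is $R_j(O)$. Now sum over $j$. □

**Lemma 5.2 (Rounding).** *Given $x\in P$, we can sample in time $O(|C|)$ a set $S$ of size $k$ with $\mathbb E[R(S)]\ge H(x)$.*

*Proof.* Raise coordinates until $|x|=k$, which does not decrease $H$. List the candidates with masses $x_e$. If the first has mass 0, delete it. If it has mass 1, select and delete it. Otherwise the list has a second item, since the total mass is an integer. Let the first two masses be $a$ and $b$.

- If $a+b\le1$, keep the first item with probability $a/(a+b)$, and otherwise the second. Give it mass $a+b$ and delete the other.
- If $a+b>1$, select and delete the first item with probability $\theta=(1-b)/(2-a-b)$, and otherwise the second. Give the survivor mass $a+b-1$.

Repeating these steps selects exactly $k$ items. We claim that for any values $\xi_e\ge0$, with $W=\sum_ex_e\xi_e$,
$$\mathbb E\prod_{e\in S}\xi_e\le(W/k)^k,\tag{6}$$
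where the right side is read as 1 if $k=0$.

We use induction on the length of the list. Deleting an item of mass 0 changes nothing. Selecting an item of mass 1 and value $\xi$ gives the bound $\xi((W-\xi)/(k-1))^{k-1}$, which is at most $(W/k)^k$ by the AM–GM inequality.

In the other two cases, the masses in the shorter list do not depend on which item survives. The expected product of the later selections is thus an affine function $\lambda\xi+\mu$ of the survivor's value $\xi$, with $\lambda,\mu\ge0$. If $a+b\le1$, replace $\xi$ by its mean $(a\xi_1+b\xi_2)/(a+b)$. This preserves both the expectation and $W$, so induction applies.

If $a+b>1$, put $\xi'=\theta\xi_1+(1-\theta)\xi_2$ and $\xi''=\theta\xi_2+(1-\theta)\xi_1$. Then
$$\xi'\xi''-\xi_1\xi_2=\theta(1-\theta)(\xi_1-\xi_2)^2\ge0,\qquad\xi'+(a+b-1)\xi''=a\xi_1+b\xi_2.$$
The expected product is therefore
$$\lambda\xi_1\xi_2+\mu\xi'\le\xi'(\lambda\xi''+\mu)\le\xi'\Big(\frac{W-\xi'}{k-1}\Big)^{k-1}\le(W/k)^k.$$
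This proves (6).

Finally, take $\xi_e=1-p_e$ on $M_j$ and $\xi_e=1$ elsewhere. Then $W=k-t_j(x)$, and (6) gives $\mathbb E[R_j(S)]\ge\varphi(t_j(x))$. □

### 5.2 Estimating all marginal gains at once

Fix $\delta\le1/20$ with $1/\delta$ an integer. For $\theta\ge0$, define the truncated derivative
$$\Gamma_e^\theta(x)=p_e\sum_{j:\,e\in M_j}\big(\varphi'(t_j(x))-\theta\big)^+.$$
It is nonincreasing in every coordinate of $x$. Truncation lets us ignore targets that are almost surely covered, which would be expensive to estimate by sampling.

**Lemma 5.3 (Estimation).** *Given $x\in P$ and $\beta\in(0,1)$, we can compute in time $\tilde O(m/\delta^2)$ numbers $\hat g_e$ such that, with probability at least $1-\beta$,*
$$(1-\delta)\Gamma^{4\delta}_e(x)\le\hat g_e\le\Gamma_e^{2\delta}(x)\quad\text{for all }e\in C.\tag{7}$$

*Proof.* *Forward stage.* Form a set $F$ by $k-1$ independent draws. Each draw yields $e$ with probability $p_ex_e/k$, and yields nothing with the remaining probability. By Property 4.1, each target $j=(v,r)$ satisfies
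$$\Pr[d_{G\cup F}(u,v)>r]=(1-t_j(x)/k)^{k-1}=\varphi'(t_j(x)).$$
Take $N=O(\delta^{-2}\log(n/\beta))$ independent samples, with $\delta N$ an integer. Compute their distances $D_1(v),\dots,D_N(v)$ from $u$ by BFS. By Hoeffding's inequality, with probability at least $1-\beta/2$, the empirical frequencies of all these events are within $\delta$ of their probabilities.

For each $v$, discard the $3\delta N$ largest values $D_i(v)$. For $j=(v,r)$, let $N_j$ count the retained values that exceed $r$. Then
$$(\varphi'(t_j(x))-4\delta)^+\le N_j/N\le(\varphi'(t_j(x))-2\delta)^+.\tag{8}$$
We do not list the $N_j$. Instead, sorting and prefix sums let us evaluate
$$K_v(r)=\sum_{i\text{ retained for }v}(D_i(v)-r)^+$$
in time $O(\log N)$. For each $e=(u,w)$, it remains to estimate the integer
$$W_e=\sum_{j:\,e\in M_j}N_j=\sum_{v\ne u}K_v(1+d_G(w,v))\in[0,Nn^2].$$

*Backward stage.* In a trial with rate $\sigma$, every $v\neq u$ draws an independent exponential variable $X_v$ of rate $\sigma$. By binary search, it finds the largest integer $r_v\ge1$ with $K_v(r_v)\ge X_v$, and sets $r_v=0$ if there is none. Call $e=(u,w)$ *missed* if $1+d_G(w,v)>r_v$ for all $v\ne u$. By independence, this has probability $\exp(-\sigma W_e)$.

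One run of Dijkstra's algorithm on the reversed graph, with initial labels $-r_v$, computes $\min_{v\neq u}(d_G(w,v)-r_v)$ for all $w$. It thus identifies all missed candidates.

Use the rates $\sigma=1,\frac12,\frac14,\dots$, ending with the first that is at most $1/(Nn^2)$. Run $\tilde O(\delta^{-2})$ trials per rate. With probability at least $1-\beta/2$, every empirical miss frequency $f_{e,\sigma}$ is within $\delta/100$ of $\exp(-\sigma W_e)$. For each $e$, take the largest $\sigma$ with $f_{e,\sigma}\ge1/4$, and set $\hat W_e=-\sigma^{-1}\ln f_{e,\sigma}$. The smallest rate qualifies when the frequencies are accurate. If no rate qualifies, set $\hat W_e=0$.

If $W_e=0$, then $\hat W_e=0$. Otherwise, either $\sigma=1$ or $\exp(-2\sigma W_e)<0.26$, and in both cases $\sigma W_e\ge1/2$. Both $f_{e,\sigma}$ and $\exp(-\sigma W_e)$ are at least $0.24$, so their logarithms differ by at most $\delta/20$. Hence $|\hat W_e-W_e|\le\delta W_e/10$. By (8), the numbers
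$$\hat g_e=\frac{p_e\hat W_e}{(1+\delta/10)N}$$
satisfy (7). Each sample and each trial takes $\tilde O(m)$ time. □

### 5.3 The Shrink-and-Refill algorithm

Let $\Lambda=\ln(1/\delta)\geq1$. In the algorithms below, $s$ always lies in $P$. All points at which we estimate, and all iterates, therefore lie in $P$ as well.

**Algorithm 1** Shrink-and-Refill
```
1: x = 0
2: repeat ⌈Λ/δ⌉ times:  x = Refill((1−δ)x)
3: return the rounding of x (Lemma 5.2)
```

**Algorithm 2** Refill($y$)
```
 1: s = 0;  λ = n²p
 2: while λ > δp/k do
 3:    λ = (1−δ)λ;  A = {e : s_e < 1}
 4:    while A ≠ ∅ do
 5:       compute ĝ at y + δs (Lemma 5.3)
 6:       A = {e ∈ A : ĝ_e ≥ λ}
 7:       Δ_e = min{1−s_e, δ(s_e + 1/n)} for e ∈ A, and 0 otherwise
 8:       if |s|+|Δ| > k, scale Δ down so that |s|+|Δ| = k
 9:       s = s + Δ;  A = {e ∈ A : s_e < 1}
10:       if |s| = k, return y + δs
11: return y + δs
```

The next two lemmas bound the gain from refilling and the loss from shrinking. The quantity $\Psi$ appears in them with opposite signs, which lets the iteration approach $H^*$ without losing a factor of $1-1/\mathrm e$.

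**Lemma 5.4 (Refilling).** *Let $y\in(1-\delta)P$. If all estimates satisfy (7), then the output $x'$ of Refill$(y)$ satisfies*
$$H(x')+\delta\Psi(x')\ge H(y)+\delta(1-15\delta\Lambda)H^*.$$

*Proof.* Consider one execution of line 9, and suppose that it raises $t_j(y+\delta s)$ from $t$ to $t'$. Since $|C|\le n$,
$$t'-t\le\delta^2\sum_{e\in M_j}p_e(s_e+1/n)\le\delta(t+1).$$
Convexity of $\varphi'$ and (5) give $\varphi'(t')\ge(\varphi'(t)-2\delta)^+$. Also, $\varphi(t')-\varphi(t)\ge(t'-t)\varphi'(t')$. Summing over $j$ and using (7), we see that the step increases $H$ by at least $\delta\sum_e\Delta_e\hat g_e$.

Now let $s$ and $\lambda$ denote their final values, and put $b_e=(1-\delta)\Gamma_e^{4\delta}(x')$. By monotonicity of $\Gamma_e^{4\delta}$, every estimate $\hat g_e$ in this call is at least $b_e$. It is also at least $\lambda$ whenever $\Delta_e>0$. Therefore
$$\frac{H(x')-H(y)}\delta\ge\sum_es_e\max\{\lambda,b_e\}=\lambda|s|+\sum_es_e(b_e-\lambda)^+.\tag{9}$$

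If $s_e<1$, then $b_e\le\lambda/(1-\delta)$. Indeed, either $e$ was removed in line 6 at the previous threshold, or $\lambda$ is the first threshold and $b_e\le n^2p$. Thus every $e$, including those with $s_e=1$, satisfies
$$(1-\delta)b_e\le\lambda+s_e(b_e-\lambda)^+.$$
Sum this over $e\in B$. At termination, either $|s|=k$ or $\lambda\le\delta p/k$, so $\lambda(k-|s|)\le\delta p\le2\delta H^*$. Writing $t_j^*=t_j(\mathbf 1_B)$ and $t_j=t_j(x')$, we obtain from (9)
$$\frac{H(x')-H(y)}\delta\ge\sum_j(1-\delta)^2\,t_j^*\,\big(\varphi'(t_j)-4\delta\big)^+-2\delta H^*.\tag{10}$$

Let $\tau_j=\min\{t_j^*,\Lambda\}$. By (5), $\varphi(\tau_j)\ge(1-\delta)\varphi(t_j^*)$ and $\tau_j\le2\Lambda\varphi(t^*_j)$. By concavity, $\varphi(\tau_j)\le\psi(t_j)+\tau_j\varphi'(t_j)$. The $j$th summand of (10) is therefore at least
$$\tau_j\big(\varphi'(t_j)-6\delta\big)\ge(1-\delta-12\delta\Lambda)\varphi(t_j^*)-\psi(t_j).$$
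Summing over $j$ and using $\Lambda\ge1$ completes the proof. □

**Lemma 5.5 (Shrinking).** *For $x\in P$, we have $H((1-\delta)x)\ge(1-\delta)\big(H(x)+\delta\Psi(x)\big)$.*

*Proof.* For $Z\sim\mathrm{Bin}(k,t/k)$,
$$\varphi((1-\delta)t)=\mathbb E[1-\delta^Z]=(1-\delta)\sum_{i\ge0}\delta^i\Pr[Z>i]\ge(1-\delta)\big(\varphi(t)+\delta\psi(t)\big).$$
Apply this to each $t_j(x)$ and sum. □

**Theorem 5.6.** *Let $\varepsilon\in(0,1)$, and let all probabilities be at most $p\le1$. For a suitable $\delta$, Algorithm 1 runs in time $\tilde O(m/\varepsilon^5)$ and returns $k$ candidate edges $S$ with*
$$\mathbb E[R(S)]\ge(1-\varepsilon)\,\frac{1-(1-p/k)^k}{p}\,R(O).$$

*Proof.* Choose $\delta=\Theta(\varepsilon/\log(2/\varepsilon))$ so that $18\delta\Lambda\le\varepsilon$.

Each call to Refill uses $O(\delta^{-1}\log(n/\delta))$ thresholds. If an edge remains in $A$ after an inner iteration that does not return, then $s_e+1/n$ has grown by a factor of $1+\delta$. Each threshold therefore takes $O(\delta^{-1}\log n)$ iterations, whether or not the estimates are accurate. So there is a fixed bound $Q=\tilde O(\delta^{-3})$ on the total number of estimates. Compute each with fresh randomness and $\beta=\delta/Q$. The total time is $\tilde O(m/\delta^5)$, and all estimates satisfy (7) with probability at least $1-\delta$.

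Suppose that they do, and let $U=H+\delta\Psi$. By Lemmas 5.4 and 5.5, consecutive iterates $x,x'$ satisfy
$$U(x')\ge(1-\delta)U(x)+\delta(1-15\delta\Lambda)H^*.$$
Since $U(0)=0$ and $(1-\delta)^{\Lambda/\delta}\le\delta$, the last iterate has $U(x)\ge(1-\delta)(1-15\delta\Lambda)H^*$. Since $\Psi\le H$, we also have $H(x)\ge(1-\delta)U(x)$.

Accounting for the failure probability and applying Lemma 5.2 gives
$$\mathbb E[R(S)]\ge(1-\delta)^3(1-15\delta\Lambda)H^*\ge(1-\varepsilon)H^*.$$
Lemma 5.1 finishes the proof. □

The proof of Lemma 5.1 uses only the probabilities of the edges in $O$. The guarantee therefore holds with $p$ replaced by the largest probability in an optimal solution, even if other candidates are certain to be accepted.

## 6. CONCLUSIONS

We showed that Greedy beats $1-1/\mathrm e$ for CALR whenever the acceptance probabilities are bounded away from one. We also showed that, for fixed $\varepsilon$, randomized nearly linear time suffices to come within $\varepsilon$ of the best constant ratio achievable in polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

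Two questions remain. We have not determined the exact ratio of Greedy, which for small $p$ lies between $\gamma(p)\approx0.74$ and $0.93$. Our results are also purely theoretical. The factor $\varepsilon^{-5}$ makes the new algorithm attractive only for large candidate sets, and it would be useful to reduce it.
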